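# LINEUP: Minimax Display Orders for the Linear Plackett-Luce Choice Model with Known Uncertainty Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DATELINE model adds two ingredients to the Plackett-Luce model: scores computed from features, and an uncertainty vector $\eta$ that displaces a worker's choice along the displayed list. Its minimax lower bound charges a factor $1/\sup\eta$ for this noise, but makes no use of the features. We determine the price of the noise when the features may be used to order the $k$ objects of each task. We treat the first stage of the model, with known $\eta$, linear scores with a parameter in the unit ball, and $d$ independent bounded random features. After a burn-in with a logarithmic factor, the minimax squared error from $N$ tasks has order $d^2/(NJ(\eta))$, where
$$J(\eta)=d\,\|\eta-\mathrm{uniform}\|_2^2+\max_{\Gamma\text{ dissociated},\ |\Gamma|\le d}\ \sum_{\gamma\in\Gamma}|\hat\eta(\gamma)|^2 .$$
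The lower bound covers all adaptive orders, and an order built from Riesz products attains it. The rate is determined neither by the multiset of entries of $\eta$ nor by the singular values of the noise channel. In particular, a worker with $\sup\eta=1/\ell$ can be as useful as a noiseless one, up to a constant, when $d\le\log(k/\ell)$.

## 1 Introduction

Estimation from $k$-ary preferences is well understood when workers follow the Plackett-Luce model exactly. Minimax bounds are known for unrestricted scores [2,3] and for scores that are linear in features [4]. Crowd workers also make mistakes, which can be modelled by one reliability parameter per worker [5]. Han's DATELINE model [1] uses a whole vector $\eta$ instead, and computes the scores from features. For its first stage, [1] states a lower bound proportional to $1/\sup\eta$.

Two questions remain. First, does this factor survive when the features are used? The noise moves a choice to another position in the list. If that position holds a similar object, little is lost, so the display order should matter.

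Second, which property of $\eta$ sets the rate? General bounds for estimation through a channel use its contraction coefficient [6], the sum of its squared singular values [7,8], or its capacity [8,9]. These are the closest results to ours that we know. We show that, in the present problem, all three quantities can overstate the information by a polynomial factor at once.

In this paper, we answer both questions for the first stage, with known uncertainty vectors, linear scores and independent bounded features. We prove a lower bound for every ordering rule. We then construct the **LINE**ar **U**ncertain **P**lackett-Luce procedure (LINEUP), which matches it up to constants for every $\eta$, $k$ and $d$, once the error is below order $1/\log k$. The rate depends on the additive relations among the frequencies of $\eta$. Our tools come from the theory of Sidon sets [10,11] and additive combinatorics [12,13]. The main new step is Lemma 3, which bounds the Fourier energy that any rearrangement of random vectors can place on a given set of frequencies.

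Section 2 describes the setting. Section 3 recasts DATELINE in Fourier terms and explains what its analysis leaves out. Section 4 constructs LINEUP, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the appendix.

| Notation | Explanation |
|---|---|
| $N$, $k_n$, $K$ | number of tasks, size of task $n$, largest size |
| $x_i\in[-1,1]^d$, $\bar x$ | features of object $i$, and their average over a task |
| $\lambda_i=e^{\langle\theta,x_i\rangle}$, $p_i=\lambda_i/\sum_j\lambda_j$ | score and winning probability |
| $a:\mathbb Z_k\to[k]$ | display order, a bijection from positions to objects |
| $\eta$, $u$, $\xi=\eta-u$ | uncertainty vector, uniform law on $\mathbb Z_k$, their difference |
| $\chi_\gamma(t)=e^{2\pi\mathrm i\gamma t/k}$ | character of $\mathbb Z_k$ |

**Table 1.** Notation. The task index is dropped when one task is discussed.

## 2 New setting: Feature-aware display orders

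A requester wants to estimate $\theta\in\mathbb R^d$, where $\|\theta\|_2\le1$. The setting has three parts.

- **Tasks.** Task $n$ contains $k_n\ge2$ objects. All feature vectors are i.i.d. Their coordinates are independent, lie in $[-1,1]$, and have mean zero and variance at least $\sigma^2>0$.
- **Workers.** Task $n$ is assigned in advance to a worker with a known probability vector $\eta_n$ on $\mathbb Z_{k_n}$. Sizes and workers may vary between tasks.
- **Orders.** The requester sees the features and chooses the order in which each task is displayed. The contents of a task cannot be changed.

Throughout, $C$ denotes a constant that depends only on $\sigma$. The constant $c>0$ and the constants implied by $\asymp$ are absolute.

## 3 DATELINE model

### 3.1 A Fourier perspective

In each task, a winner $I$ is drawn with probabilities $p_i$, and an offset $T\sim\eta$ is drawn independently. The worker reports the position $Y=a^{-1}(I)-T$. Hence
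$$q_y:=\Pr(Y=y\mid x,a)=\sum_{t\in\mathbb Z_k}\eta(t)\,p_{a(y+t)}.\tag{1}$$
This is the first-stage function $G$ of [1, Section 5.1], applied to each cyclic shift of the list as in [3]. Our $\eta(t)$ is written $\eta_w^{t+1}$ there.

The noise multiplies frequency $\gamma$ by $\hat\eta(\gamma)=\sum_t\eta(t)\chi_\gamma(t)$. Write
$$\mathcal E(\Gamma)=\sum_{\gamma\in\Gamma}|\hat\eta(\gamma)|^2,\qquad V=\|\xi\|_2^2=\tfrac1k\,\mathcal E(\mathbb Z_k\setminus\{0\}),\qquad \rho=\max_{\gamma\ne0}|\hat\eta(\gamma)|^2 .$$

**Definition 1.** A set $\Gamma\subseteq\mathbb Z_k$ is *dissociated* if its subset sums are distinct. Equivalently, $\sum_\gamma\varepsilon_\gamma\gamma\neq0$ for every nonzero $\varepsilon\in\{-1,0,1\}^\Gamma$. We write $\dim A$ for the largest size of a dissociated subset of $A$.

A dissociated set has at most $\log_2k$ elements. The powers of two up to $k/2$ form an example.

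**Definition 2.** The *information* of a worker is
$$J(\eta)=dV+D,\qquad D=\max\{\mathcal E(\Gamma):\Gamma\text{ dissociated},\ |\Gamma|\le d\}.$$

Note that $\rho\le D\le kV$ and $J\le2d$. A noiseless worker has $J\asymp d$.

### 3.2 Deficiency of the existing analysis

The bounds of [1] cannot settle our questions, for three reasons.

- They treat the scores as free parameters, so the features never enter.
- They describe the design by a Laplacian, which does not change when a task is reordered. Likewise, $\sup\eta$ does not change when the entries of $\eta$ are permuted.
- The upper bound takes $G$ to be log-concave because it is a mixture of log-concave functions. This can fail. For $\eta=(\frac12,\frac12,0)$ and log-scores $(t,-t,0)$, we have $q_0=\cosh t/(2\cosh t+1)$, which has a strict minimum at $t=0$.

## 4 Ordering by Riesz products

We give two orders. Each comes with an event $\mathcal B$, determined by the features, and a vector $Z$ computed from the answer. On $\mathcal B$, this vector is an unbiased estimate of $x_I-\bar x$. As in learning from noisy labels [15], such an estimate lets us minimize the convex loss of the noiseless model.

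### 4.1 Random order

Draw $a$ uniformly, let $\mathcal B$ be the sure event, and set
$$Z=\frac{k-1}{kV}\sum_t\xi(t)\,x_{a(Y+t)}.\tag{2}$$

### 4.2 Riesz order

Let $\Gamma=\{\gamma_1,\dots,\gamma_m\}$ be dissociated, with
$$m\le m_*:=\lceil\min\{d,\log_2k\}/4\rceil .$$
Index feature coordinates by $\mathbb Z_d$. Let $\mathcal B$ be the event that
$$\frac1k\sum_{i=1}^k\prod_{r=1}^m(1+c_rx_{i,b+r})\le2\quad\text{for all }b\in\mathbb Z_d\text{ and }(c_r)\in[-1,1]^m.\tag{3}$$
If $\mathcal B$ fails, use any order and put $Z=0$. Otherwise, draw $b\in\mathbb Z_d$ and phases $\phi_1,\dots,\phi_m\in[0,2\pi)$ uniformly and independently. Put $\psi_r(y)=2\pi\gamma_ry/k+\phi_r$ and
$$R_i(y)=\prod_{r=1}^m\bigl(1+x_{i,b+r}\cos\psi_r(y)\bigr),\qquad M(i,y)=\frac1k\Bigl(1+\frac{R_i(y)-\bar R(y)}2\Bigr),$$
where $\bar R=\frac1k\sum_iR_i$.

The matrix $M$ is nonnegative by (3). Its columns sum to one, and so do its rows, by Lemma 1(a). By the Birkhoff–von Neumann theorem, we can draw an order with $\Pr(a(y)=i)=M(i,y)$. After observing $Y$, set
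$$Z=\frac{4d}{\mathcal E(\Gamma)}\sum_{r=1}^m\operatorname{Re}\bigl(\hat\eta(\gamma_r)e^{\mathrm i\psi_r(Y)}\bigr)\,\mathbf e_{b+r},\tag{4}$$
where $\mathbf e_j$ is the $j$-th unit vector. Thus each frequency carries one feature coordinate of the winner.

### 4.3 LINEUP procedure

Let $\kappa=\sigma^4/(28e^6)$. Choose $k_0\ge1$ so that $2k^{5/4}e^{-\sqrt k/2}\le\sigma^4/48$ for all $k\ge k_0$. Discard tasks with $J=0$.

If $D\le k_0dV$, use the random order. Otherwise, take a set attaining $D$, keep its at most $m_*$ frequencies with largest $|\hat\eta|$, and use the Riesz order.

For task $n$, let $\Psi_n(\theta)=\log\sum_ie^{\langle\theta,x_i-\bar x\rangle}$, $J_n=J(\eta_n)$ and $S_n=J_1+\dots+J_n$. Starting from $\theta_0=0$, compute
$$g_n=\mathbf 1_{\mathcal B_n}\bigl(\nabla\Psi_n(\theta_{n-1})-Z_n\bigr),\qquad \theta_n=\Pi\Bigl(\theta_{n-1}-\frac{J_n}{\kappa S_n}\,g_n\Bigr),\tag{5}$$
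where $\Pi$ is the projection onto the unit ball. The output $\hat\theta$ is the last iterate.

## 5 Theoretical guarantees

### 5.1 Prerequisites

All statements refer to the setting of Section 2 and the model (1). An *ordering rule* may use all features, all earlier answers and independent randomness. It is *blind* if the order of task $n$ depends only on earlier tasks, their answers and independent randomness. Define
$$\operatorname{Risk}(\hat\theta)=\sup_{\|\theta\|_2\le1}\mathbb E\|\hat\theta-\theta\|_2^2,\qquad S=\sum_{n=1}^NJ(\eta_n),\qquad S_{\rm blind}=d\sum_{n=1}^NV(\eta_n).$$
We assume that some $\eta_n$ is not uniform, so that both sums are positive.

### 5.2 Minimax rates in $\ell_2$-norm

Our main result is proved in Appendix A1.

**Theorem 1 (Minimax rates under optimal display).**

(1) LINEUP satisfies $\operatorname{Risk}(\hat\theta)\le Cd^2/S$.

(2) Every ordering rule and every estimator satisfy
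$$\operatorname{Risk}(\hat\theta)\ge c\,\min\{d^2/S,\ 1/\log K\}.$$

(3) For blind rules, the same two bounds hold with $S_{\rm blind}$ in place of $S$. The upper bound is attained by the random order.

*Remark 1.* The minimax risk has order $d^2/S$ once $S\ge d^2\log K$. In this range, adapting the orders to earlier answers gains at most a constant, since LINEUP does not adapt. Looking at the features adds the term $D$ to each worker's information. As $D\le kV$, this matters only for tasks with more objects than features.

### 5.3 Dependence on the uncertainty vector

In the range of Remark 1, a worker's noise multiplies the risk by a factor of order $d/J(\eta)$. The next theorem shows what simpler summaries of $\eta$ can say about this factor. It is proved in Appendix A2.

**Theorem 2 (Extremal workers).**

(1) For integers $1\le\ell\le k/2$,
$$\max\{J(\eta):\sup\eta\le1/\ell\}\asymp d/\ell+\min\{d,\log(k/\ell)\}.$$
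This order is attained by the *window* of length $\ell$, the uniform law on $\{0,\dots,\ell-1\}$.

(2) Let $k\ge d$ be a prime with $k\equiv3\pmod4$. The window of length $(k-1)/2$ has $J\asymp1$. The uniform law on the nonzero squares has the same multiset of entries, but has $J\asymp d/k$.

(3) For a set $\Lambda$ of $d\ge2$ positive integers below $k/2$, let
$$\eta_\Lambda(t)=\frac1k\Bigl(1+\frac1d\sum_{\gamma\in\Lambda}\cos\frac{2\pi\gamma t}k\Bigr).$$
For given $k$ and $d$, these channels all have the same singular values, and each of $d\rho$, $kV$ and $\mathrm{KL}(\eta_\Lambda\|u)$ has order $1/d$. However,
$$J(\eta_\Lambda)\asymp\begin{cases}1/d,&\Lambda=\{1,2,4,\dots,2^{d-1}\},\ k>2^d,\\ (\log d)/d^2,&\Lambda=\{1,2,3,\dots,d\},\ k>d^2.\end{cases}$$

*Remark 2.* By part (1), the best lower bound on the price of noise that follows from $\sup\eta=1/\ell$ has order
$$\min\Bigl\{\ell,\ 1+\frac{d}{\log(k/\ell)}\Bigr\}.$$
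The factor $\ell$ of [1] therefore carries over to our setting when $d\ge\ell\log(k/\ell)$. It can disappear entirely when $d\le\log(k/\ell)$. This does not contradict the bound in [1], which concerns free scores.

*Remark 3.* The three quantities in part (3) are those used by the general bounds mentioned in Section 1: contraction coefficient times dimension, sum of squared nontrivial singular values, and capacity. For $\Lambda=\{1,\dots,d\}$, our lower bound exceeds the rate that each of them suggests by a factor of order $d/\log d$. This factor can have order $\sqrt k/\log k$.

### 5.4 One order for many workers

The requester may have to fix an order before knowing who will answer. Call $\eta$ *local* if $\eta(0)\ge\dots\ge\eta(k-1)$ and $|\hat\eta(1)|\ge1/4$. All windows of length at most $k/2$ are local. The following result is proved in Appendix A3.

**Theorem 3 (Universal order for local workers).** There is an ordering rule that uses neither the uncertainty vectors nor the answers and has the following property. Whenever all $\eta_n$ are local, an estimator that knows them has risk at most $Cd^2/S$.

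## 6 Conclusions

For first-stage choices with linear scores and independent bounded features, we have determined the value of a worker with a known uncertainty vector. One part, $dV$, is available without looking at the features. The other part, $D$, requires a feature-aware order and is limited by the additive structure of the spectrum. Later stages, unknown uncertainty vectors and nonlinear scores are not covered here. We also leave open whether the factor $\log K$ in the sample-size condition is needed.

## Appendix

### A0: Required Lemmas

Write $\operatorname{Ent}$ for Shannon entropy, and $\mathbb E_t$ for the average over $t\in\mathbb Z_k$. We use the Gibbs principle: on a finite set,
$$\log\sum e^{f}=\max_\nu\{\mathbb E_\nu f+\operatorname{Ent}(\nu)\}.$$
By Hoeffding's lemma, the features satisfy $\mathbb Ee^{\langle v,x_i\rangle}\le e^{\|v\|^2/2}$.

The first lemma is classical. Part (c) is Chang's inequality [12] in entropic form (compare [14]).

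**Lemma 1 (Riesz products).** Let $\Gamma$ be dissociated.

(a) For all real $c_\gamma,\phi_\gamma$, we have $\mathbb E_t\prod_{\gamma\in\Gamma}(1+c_\gamma\cos(2\pi\gamma t/k+\phi_\gamma))=1$.

(b) For every $\beta\in\mathbb Z_k$, the sum of $2^{-\|\varepsilon\|_1}$ over all $\varepsilon\in\{-1,0,1\}^\Gamma$ with $\sum\varepsilon_\gamma\gamma=\beta$ is at most one.

(c) $\mathcal E(\Gamma)\le2\,\mathrm{KL}(\eta\|u)$.

*Proof.* For (a), expand into characters. Only the empty product has frequency zero. The sum in (b) is a Fourier coefficient of $\prod(1+\operatorname{Re}\chi_\gamma)$, which is nonnegative with mean one.

For (c), let $f=\sum_\Gamma\operatorname{Re}(\overline{\hat\eta(\gamma)}\chi_\gamma)$, so that $\mathbb E_\eta f=\mathcal E(\Gamma)$. For $|s|\le1$ we have $e^{bs}\le\cosh b\,(1+s\tanh b)$. With (a), this gives $\mathbb E_te^f\le e^{\mathcal E(\Gamma)/2}$. The Gibbs principle yields $\mathcal E(\Gamma)\le\mathrm{KL}(\eta\|u)+\mathcal E(\Gamma)/2$. ∎

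The next lemma is a converse to (c), in the spirit of Pisier [10]. Its first step is a version of Bedert's counting argument [13, Proposition 1].

**Lemma 2 (Smoothing measure).** For nonempty $A\subseteq\mathbb Z_k\setminus\{0\}$, there is a probability vector $\nu$ with $\mathrm{KL}(\nu\|u)\le5\dim A$ and $\operatorname{Re}\hat\nu(\gamma)\ge\frac12$ for all $\gamma\in A$.

*Proof.* Put $\delta=\dim A$. Take $\gamma_1,\dots,\gamma_n\in A$, with repetitions allowed, and let $\Sigma$ be their set of subset sums. Represent each element of $\Sigma$ as $\sum z_i\gamma_i$ with $z\in\mathbb Z_{\ge0}^n$. Choose $z$ to minimize $\|z\|_1$, breaking ties lexicographically. Then $\|z\|_1\le n$.

Suppose a nonzero $\varepsilon\in\{-1,0,1\}^n$, supported in the support of $z$, had $\sum\varepsilon_i\gamma_i=0$. Then $z+\varepsilon$ and $z-\varepsilon$ would both be representations, and one would precede $z$. So $z$ has at most $\delta$ nonzero entries. Counting supports and values,
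$$|\Sigma|\le\sum_{r\le\delta}\binom nr^2\le\bigl(11^\delta(1+\tfrac1{11})^n\bigr)^2\le e^{5\delta+2n/11}.$$
Let $r(\beta)$ count the subsets of $[n]$ with sum $\beta$. By Parseval and Cauchy–Schwarz,
$$\mathbb E_t\prod_{i=1}^n(1+\operatorname{Re}\chi_{\gamma_i})=2^{-n}\sum_\beta r(\beta)^2\ge\frac{2^n}{|\Sigma|}\ge e^{n/2-5\delta}.$$

Now fix $\mu\in[0,\infty)^A$, and let each $\gamma$ occur an independent $\mathrm{Poisson}(\mu_\gamma)$ number of times. Taking expectations and using Jensen's inequality,
$$\mathbb E_t\exp\Bigl(\sum_\gamma\mu_\gamma\operatorname{Re}\chi_\gamma\Bigr)\ge\exp\bigl(\|\mu\|_1/2-5\delta\bigr).$$
By the Gibbs principle, this says
$$\inf_{\mu\ge0}\max_\nu\Bigl\{\sum_\gamma\mu_\gamma\bigl(\operatorname{Re}\hat\nu(\gamma)-\tfrac12\bigr)-\mathrm{KL}(\nu\|u)\Bigr\}\ge-5\delta.$$
The expression is affine in $\mu$, and concave and continuous in $\nu$ on a compact simplex. By Sion's minimax theorem [18], a single $\nu$ makes it at least $-5\delta$ for all $\mu$. Taking $\mu=0$, and then letting one $\mu_\gamma\to\infty$, gives the two claims. ∎

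For $g:\mathbb Z_k\to\mathbb R^d$, write $\|g\|_F^2=\sum_y\|g(y)\|^2$. For $A=-A$, let $P_A$ be the orthogonal projection onto the frequencies in $A$. It has rank $d|A|$ on such functions.

**Lemma 3 (Energy of rearrangements).** Let $z_1,\dots,z_k\in\mathbb R^d$ be independent, with $\mathbb Ee^{\langle v,z_i\rangle}\le e^{\|v\|^2/2}$ for all $v$. For nonempty $A=-A\subseteq\mathbb Z_k\setminus\{0\}$,
$$\mathbb E\max_a\|P_A(z\circ a)\|_F^2\le256\,(6k\dim A+d|A|).$$

*Proof.* A union bound over all orders would cost $k\log k$. We avoid this by blurring a maximizing order $a=a(z)$ with the measure $\nu$ of Lemma 2.

Independently for each position $y$, draw $T_y\sim\nu$, set $j_y=a(y+T_y)$, and declare $y$ *active* with probability $1/2$. Call $y$ *free* if it is active and no other active position has the label $j_y$. Then
$$f(t):=\Pr(y\text{ is free}\mid T_y=t)=\tfrac12\prod_{t'\ne t}\bigl(1-\tfrac12\nu(t')\bigr)\ge\tfrac14 .$$
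Keep each free $y$ with probability $1/(4f(T_y))$, and let $U$ be the kept set. The map $j$ is injective on $U$, and $\Pr(y\in U,\,T_y=t\mid z)=\nu(t)/4$.

Put $g_{j,U}(y)=z_{j_y}\mathbf 1_U(y)$. Then
$$\mathbb E[g_{j,U}(y)\mid z]=\tfrac14\sum_t\nu(t)z_{a(y+t)}.$$
This operation multiplies frequency $\gamma$ by $\hat\nu(\gamma)/4$, which has modulus at least $1/8$ on $A$. By Jensen's inequality,
$$\|P_A(z\circ a)\|_F^2\le64\,\mathbb E\bigl[\|P_Ag_{j,U}\|_F^2\mid z\bigr].\tag{6}$$

For any pair $(j,U)$, let $\Phi(j,U)=\frac14\|P_Ag_{j,U}\|_F^2$ if $j$ is injective on $U$, and $\Phi(j,U)=0$ otherwise. Let $W$ be an independent standard Gaussian array. For a *fixed* injective pair, the values of $g_{j,U}$ are independent, so
$$\mathbb Ee^{\Phi(j,U)}=\mathbb Ee^{\langle P_AW,\,g_{j,U}\rangle/\sqrt2}\le\mathbb Ee^{\|P_AW\|_F^2/4}=2^{d|A|/2}.$$

There are $(2k)^k$ pairs. Given $z$, our random pair has entropy at least $k\operatorname{Ent}(\nu)$. Apply the Gibbs principle given $z$, and then Jensen's inequality. For the random pair, this gives
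$$\mathbb E\Phi\le k\log(2k)+\tfrac12d|A|\log2-k\operatorname{Ent}(\nu)\le6k\dim A+d|A|,$$
because $\log k-\operatorname{Ent}(\nu)\le5\dim A$ and $\dim A\ge1$. Combine this with (6). ∎

The next lemma and its method are due to Bourgain [11]. We include a proof with explicit constants.

**Lemma 4 (Merging dissociated sets).** Let $Q=2^{12}$, and let $B_1,\dots,B_r$ be dissociated sets with $|B_l|=Q^l$. There are pairwise disjoint sets $\Gamma_l\subseteq B_l$ with $|\Gamma_l|=Q^l/16$ whose union is dissociated.

*Proof.* Write $z\cdot B=\sum_{\gamma\in B}z_\gamma\gamma$. Fix $l$ and put $m=Q^l$. Call $\varepsilon\in\{-1,0,1\}^{B_l}$ *bad* if there are $z_h\in\mathbb Z^{B_h}$, for $h\ne l$, with
$$\varepsilon\cdot B_l+\sum_{h\ne l}z_h\cdot B_h=0,\qquad Q^h\|z_h\|_1\le Q^l\|\varepsilon\|_1 .$$
The zero vector is bad. So is the sum of two bad vectors with disjoint supports.

Put $s=Q^{|h-l|}$. The vector $z_h$ lies in an $\ell_1$-ball whose dimension and radius are $ms$ and $m/s$, in some order. If $m/s<1$, then $z_h=0$. Otherwise the ball has
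$$\sum_i2^i\binom{m/s}{i}\binom{ms}{i}\le(3es^2)^{m/s}$$
lattice points. Hence, as $\varepsilon$ ranges over bad vectors, the number of values of $\varepsilon\cdot B_l$ is at most
$$\exp\Bigl(4m\sum_{i\ge1}Q^{-i}\log(3Q^i)\Bigr)\le2^{m/32}.$$

Form $B'$ by keeping each element of $B_l$ independently with probability $1/4$. By Lemma 1(b), the expected number of bad vectors supported in $B'$ with $\|\varepsilon\|_1\ge m/16$ is at most $2^{m/32}2^{-m/16}<1/2$. By Chebyshev's inequality, $|B'|\ge m/8$ with probability above $1/2$. So some $B'$ of size at least $m/8$ supports no such vector.

Take a bad vector with largest support in $B'$, and choose $\Gamma_l\subseteq B'$ of size $m/16$ outside that support. By maximality, $\Gamma_l$ supports no nonzero bad vector.

Do this for every $l$. Suppose $\sum_l\varepsilon_l\cdot\Gamma_l=0$, where the $\varepsilon_l\in\{-1,0,1\}^{\Gamma_l}$ are not all zero. For the index maximizing $Q^l\|\varepsilon_l\|_1$, the vector $\varepsilon_l$ is nonzero and bad, a contradiction. This proves both disjointness and dissociativity. ∎

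**Lemma 5 (Information in one task).** Let $\mathcal I(a)=\sum_y\|\nabla_\theta q_y\|^2/q_y$ be the trace of the Fisher information, given the features and the order. If $\|\theta\|^2\le1/(6\log k)$, then for an absolute constant $C_0$,
$$\mathbb E\max_a\mathcal I(a)\le C_0J(\eta),\qquad\text{and}\qquad\mathbb E\,\mathcal I(a)\le C_0dV\ \text{ for each fixed }a.$$

*Proof.* Here $\lesssim$ hides absolute constants. Put $\tilde x=\sum_ip_ix_i$ and $(Hg)(y)=\sum_t\xi(t)g(y+t)$. The gradients $\nabla p_i=p_i(x_i-\tilde x)$ sum to zero, so $\nabla q=H(\nabla p\circ a)$. We may assume $V>0$.

*Step 1: large scores.* We always have $\|\nabla q_y\|\le2\sqrt d\,\min\{\sqrt V,q_y\}$. If $\sqrt V\le1/(2k)$, then $q_y\ge1/(2k)$, and so $\mathcal I(a)\le8k^2dV$. Otherwise $\mathcal I(a)\le4d\le16k^2dV$.

Let $\mathcal F$ be the event $\max_i|\langle\theta,x_i\rangle|\le1$. Hoeffding's inequality gives $\Pr(\mathcal F^c)\le2k^{-2}$. Thus $\mathcal F^c$ contributes at most $32dV$ to either expectation.

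*Step 2: a fixed order.* Put $w_i=\min\{\lambda_i,e\}$ and $z_i=w_ix_i$. On $\mathcal F$ we have $w_i=\lambda_i$, $q_y\ge e^{-2}/k$ and $\sum_i\lambda_i\ge k/e$. Therefore, on $\mathcal F$,
$$\mathcal I(a)\le\frac{2e^4}k\Bigl(\|H(z\circ a)\|_F^2+\|\tilde x\|^2\,\|H(w\circ a)\|_F^2\Bigr).\tag{7}$$
The objects are i.i.d. and $\sum_t\xi(t)=0$. So for fixed $a$, we have $\mathbb E\|H(z\circ a)\|_F^2\le e^2kdV$ and $\mathbb E\|H(w\circ a)\|_F^2\le e^2kV$. Since $\|\tilde x\|^2\le d$, the second claim follows.

*Step 3: the second term of (7).* For every $a$, we have $\|H(w\circ a)\|_F^2\le e^2k\rho$. On $\mathcal F$, we have $\|\tilde x\|\le e\|\bar z\|$, where $\bar z=\frac1k\sum_iz_i$. Also $\|\mathbb Ez_i\|\le e\sup_{\|v\|=1}\mathbb E|\langle v,x_i\rangle|\le e$, so $\mathbb E\|\bar z\|^2\le e^2(1+d/k)$. This term therefore contributes $\lesssim\rho(1+d/k)\le D+dV$.

*Step 4: the first term of (7).* By symmetrization and convexity,
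$$\mathbb Ee^{\langle v,z_i-\mathbb Ez_i\rangle}\le\mathbb E\cosh(2\langle v,z_i\rangle)\le\mathbb E\cosh(2e\langle v,x_i\rangle)\le e^{2e^2\|v\|^2}.$$
Thus $z_i'=(z_i-\mathbb Ez_i)/(2e)$ satisfies the hypothesis of Lemma 3, and $\|z'\circ a\|_F^2\le kd$.

For $0<\tau\le\rho$, let $A_\tau=\{\gamma\ne0:|\hat\eta(\gamma)|^2\ge\tau\}$. By Parseval,
$$\|Hg\|_F^2=\int_0^\rho\|P_{A_\tau}g\|_F^2\,\mathrm d\tau,\qquad\int_0^\rho|A_\tau|\,\mathrm d\tau=kV.$$
Since $H$ annihilates constants, Lemma 3 gives
$$\frac1k\,\mathbb E\max_a\|H(z\circ a)\|_F^2\lesssim dV+\int_0^\rho\varphi(\tau)\,\mathrm d\tau,\qquad\varphi(\tau)=\min\{d,\dim A_\tau\}.$$

Let $r\ge0$ be the largest integer with $Q^r\le\max\varphi$. For $0\le l\le r$, let $\tau_l$ be the largest $\tau$ with $\varphi(\tau)\ge Q^l$. Then $\int\varphi\le\sum_{l=0}^rQ^{l+1}\tau_l$, and $\tau_0=\rho\le D$.

For $l\ge1$, choose a dissociated set $B_l\subseteq A_{\tau_l}$ of size $Q^l$. Lemma 4 gives a dissociated union with at most $Q^r\le d$ elements and energy at least $\sum_{l\ge1}Q^l\tau_l/16$. This energy is at most $D$. Hence $\int\varphi\le17QD$, which proves the first claim. ∎

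**Lemma 6 (Curvature).** Let $\mathcal B$ be an event determined by the features of a task and invariant under relabelling its objects. If $\Pr(\mathcal B^c)\le\sigma^4/48$, then $\mathbb E[\mathbf 1_{\mathcal B}\nabla^2\Psi(\theta)]\succeq\kappa\,\mathrm{Id}$ for all $\|\theta\|\le1$.

*Proof.* Fix a unit vector $v$. Put $\Delta=\langle v,x_1-x_2\rangle$ and $h=\lambda_1\lambda_2/\bar\lambda^2$, where $\bar\lambda=\frac1k\sum_i\lambda_i$. We have
$$v^\top\nabla^2\Psi\,v=\sum_{i<j}p_ip_j\langle v,x_i-x_j\rangle^2.$$
By symmetry, $\mathbb E[\mathbf 1_{\mathcal B}\,v^\top\nabla^2\Psi\,v]\ge\frac14\mathbb E[\mathbf 1_{\mathcal B}h\Delta^2]$.

Since $\mathbb E\Delta^2\ge2\sigma^2$ and $\mathbb E\Delta^4\le48$, we get $\mathbb E[\mathbf 1_{\mathcal B}\Delta^2]\ge\sigma^2$. Moreover, $\mathbb Eh^{-2}\le\max_i\mathbb E[\lambda_i^4\lambda_1^{-2}\lambda_2^{-2}]\le e^{12}$. Two applications of Cauchy–Schwarz give
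$$\sigma^4\le\mathbb E[\mathbf 1_{\mathcal B}h\Delta^2]\;\mathbb E[\Delta^2/h]\le7e^6\,\mathbb E[\mathbf 1_{\mathcal B}h\Delta^2].\qquad∎$$

### A1: Proof of Minimax Rates in $\ell_2$-norm

**Upper Bound.** We first show that both orders satisfy $\mathbb E[Z\mid x,I]=x_I-\bar x$ on $\mathcal B$, and bound their second moments.

*Random order.* Condition on $x$, $I$ and $T=t_0$. Let $x'$ be the mean feature vector of the objects other than $I$, and put $v_t=x_{a(Y+t)}-x'$. Then
$$\sum_t\xi(t)x_{a(Y+t)}=\xi(t_0)(x_I-x')+\sum_{t\ne t_0}\xi(t)v_t .\tag{8}$$
The vectors $v_t$, $t\ne t_0$, are exchangeable and sum to zero, so each has mean zero. Unbiasedness follows from $x_I-x'=\frac k{k-1}(x_I-\bar x)$ and $\mathbb E\xi(T)=V$.

If $k=2$, the last sum in (8) vanishes. If $k\ge3$, then $\mathbb E\langle v_t,v_{t'}\rangle=-\mathbb E\|v_t\|^2/(k-2)$ for distinct $t,t'\neq t_0$. As $\|v_t\|^2\le4d$, the second moment of (8) is at most
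$$4d\,\xi(t_0)^2+8d\sum_{t\ne t_0}\xi(t)^2\le8dV.$$
Thus $\mathbb E\|Z\|^2\le8d/V$.

*Riesz order.* For fixed $y$, the angles $\psi_r(y)$ are independent and uniform. So the average of $R_i(y)e^{\mathrm i\psi_r(y)}$ over the phases is $x_{i,b+r}/2$. The winner has position $y$ with probability $M(I,y)$, and $T$ is independent. Therefore, on $\mathcal B$,
$$\mathbb E\bigl[e^{\mathrm i\psi_r(Y)}\mid x,I,b\bigr]=\tfrac14\,\overline{\hat\eta(\gamma_r)}\,(x_I-\bar x)_{b+r}.$$
Substituting into (4) and averaging over $b$ proves unbiasedness. The coordinates $b+r$ are distinct, so $\|Z\|^2\le16d^2/\mathcal E(\Gamma)$.

The left side of (3) is multilinear in $(c_r)$, so it suffices to check sign vectors. For each $b$ and each sign vector, it is an average of $k$ independent variables in $[0,2^m]$ with mean one. Note that $2^m\le2k^{1/4}$. If $k>k_0d$, Hoeffding's inequality gives
$$\Pr(\mathcal B^c)\le d\,2^me^{-2k/4^m}\le2k^{5/4}e^{-\sqrt k/2}\le\sigma^4/48 .$$

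*The iteration.* When LINEUP uses the random order, $J\le(1+k_0)dV$. When it uses the Riesz order, $kV\ge D>k_0dV$. Then $k>k_0d$ and $\mathcal E(\Gamma)\ge D/4\ge J/8$. We also have $\|\nabla\Psi\|^2\le4d$ and $J\le2d$. So in both cases $\mathbb E\|g_n\|^2\le Cd^2/J_n$.

We have $\mathbb E[x_I-\bar x\mid x]=\nabla\Psi(\theta)$, and task $n$ is independent of $\theta_{n-1}$. Lemma 6 therefore gives
$$\bigl\langle\mathbb E[g_n\mid\theta_{n-1}],\ \theta_{n-1}-\theta\bigr\rangle\ge\kappa\|\theta_{n-1}-\theta\|^2 .$$
Let $\epsilon_n=\mathbb E\|\theta_n-\theta\|^2$. Projection does not increase the distance to $\theta$. Expanding the square in (5), as in [16],
$$\epsilon_n\le\Bigl(1-\frac{2J_n}{S_n}\Bigr)\epsilon_{n-1}+\frac{Cd^2J_n}{S_n^2}\le\frac{S_{n-1}^2\,\epsilon_{n-1}+Cd^2J_n}{S_n^2}.$$
By induction, $S_n^2\epsilon_n\le Cd^2S_n$. This proves part (1). For part (3), always use the random order and replace $J_n$ by $dV(\eta_n)$.

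**Lower Bound.** We use the multivariate van Trees inequality [17], following the approach of [9]. Consider a smooth model on $[-r,r]^d$ whose Fisher information has trace at most $L$. With the product prior proportional to $\prod_j\cos^2(\pi\theta_j/2r)$, the inequality gives
$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{L+\pi^2d/r^2}.$$

Take $r^2=1/(6d\log K)$. The cube then lies in the unit ball, and Lemma 5 applies to every task throughout it.

The law of the features and the ordering rule do not involve $\theta$. So the likelihood of all the data is proportional to the product of the probabilities (1) of the observed answers, which is positive and smooth. The gradients of their logarithms are martingale differences. Hence the trace of the total information is $\sum_n\mathbb E\,\mathcal I_n(a_n)$, which is at most $C_0S$ by Lemma 5. Therefore
$$\operatorname{Risk}(\hat\theta)\ge\frac{d^2}{C_0S+6\pi^2d^2\log K},$$
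which proves part (2). For a blind rule, $a_n$ is independent of the features of task $n$. The second bound of Lemma 5 then replaces $S$ by $S_{\rm blind}$. ∎

### A2: Proof for Extremal Workers

Let $|\gamma|$ be the distance from $\gamma$ to $0$ in $\mathbb Z_k$. List a dissociated set so that $|\gamma_1|\le|\gamma_2|\le\cdots$, using integer representatives of least absolute value. The first $r$ elements have $2^r$ distinct subset sums in an interval of length at most $r|\gamma_r|$. Hence
$$|\gamma_r|\ge(2^r-1)/r\ge2^{(r-1)/2}.\tag{9}$$

**Part (1).** If $\sup\eta\le1/\ell$, then $V\le1/\ell$ and $\mathrm{KL}(\eta\|u)\le\log(k/\ell)$. Lemma 1(c) and $D\le d$ give the upper bound.

The window has $V=1/\ell-1/k\ge1/(2\ell)$. For $1\le\gamma\le k/(2\ell)$, it has
$$|\hat\eta(\gamma)|=\frac{\sin(\pi\gamma\ell/k)}{\ell\sin(\pi\gamma/k)}\ge\frac2\pi .$$
This range contains $\lfloor\log_2(k/\ell)\rfloor\ge1$ powers of two, and they are dissociated. This gives the lower bound.

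**Part (2).** The claim for the window follows from part (1). For $\gamma\ne0$, the quadratic Gauss sum shows that $\chi_\gamma$ sums to $(-1\pm\mathrm i\sqrt k)/2$ over the nonzero squares. So $|\hat\eta(\gamma)|^2=(k+1)/(k-1)^2$. Thus $V\asymp1/k$ and $D\le d\rho\asymp d/k$.

**Part (3).** We have $\hat\eta_\Lambda=1/(2d)$ on $\pm\Lambda$, and $\hat\eta_\Lambda=0$ at all other nonzero frequencies. This determines the singular values, and gives $d\rho=1/(4d)$ and $kV=1/(2d)$. Since $k\eta_\Lambda\le2$, the divergence $\mathrm{KL}(\eta_\Lambda\|u)$ is within constant factors of the $\chi^2$-divergence $kV$. Changing signs preserves dissociativity, so
$$J(\eta_\Lambda)=\frac1{2k}+\frac{\dim\Lambda}{4d^2}.$$
The powers of two have $\dim\Lambda=d$. For $\Lambda=\{1,\dots,d\}$, the powers of two that it contains and (9) give $\log_2d\le\dim\Lambda\le1+2\log_2d$. ∎

### A3: Proof for the Universal Order

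Let $\Gamma_0=\{2^l:0\le l<m_*\}$. This set is dissociated because $2^{m_*}\le k$. We first show that $D\le C\,\mathcal E(\Gamma_0)$ for every local $\eta$.

For $0\le l<m_*$, put
$$n_l=\lceil k/2^{l+3}\rceil,\qquad F_l=\sum_{t<n_l}\eta(t),\qquad\beta_l=\eta(n_l)\,k/2^{l+1}.$$
By monotonicity, $\beta_l/8$ is at most the integral of $s\mapsto\eta(\lfloor s\rfloor)$ over $[k/2^{l+4},k/2^{l+3}]$. Hence $\sum_l\beta_l\le8$.

Let $|\gamma|\ge2^l$. Sums of $\chi_\gamma$ over intervals have modulus at most $k/2^{l+1}$, so Abel summation gives $|\sum_{t\ge n_l}\eta(t)\chi_\gamma(t)|\le\beta_l$. For $t<n_l$, we have $\operatorname{Re}\chi_{2^l}(t)\ge1/\sqrt2$. Thus $|\hat\eta(2^l)|\ge F_l/\sqrt2-\beta_l$, and
$$|\hat\eta(\gamma)|\le F_l+\beta_l\le2|\hat\eta(2^l)|+3\beta_l .$$
By (9), this applies to the $r$-th element of a set attaining $D$, with $l=\lfloor(r-1)/4\rfloor<m_*$. Each $l$ is used at most four times, so
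$$D\le32\,\mathcal E(\Gamma_0)+72\sum_l\beta_l^2\le C\,\mathcal E(\Gamma_0).$$
The last step uses $\mathcal E(\Gamma_0)\ge|\hat\eta(1)|^2\ge1/16$.

We now define the rule. If $k\le k_0d$, use the random order. In this case $J\le(1+k_0)dV$. If $k>k_0d$, toss a fair coin between the random order and the Riesz order with $\Gamma_0$. Neither order uses $\eta$.

In the second case, the estimator prefers the random order if $D\le dV$, and the Riesz order otherwise. The preferred order has $\mathbb E\|Z\|^2\le Cd^2/J$. In (5), use $2g_n$ if the coin selected the preferred order, and $0$ if it did not. This preserves the mean of $g_n$ and doubles its second moment, so the iteration argument of Appendix A1 applies. ∎

## References

1. Han, B.: DATELINE: Deep Plackett-Luce model with uncertainty measurements. arXiv:1812.05877. (2018)
2. Hajek, B., Oh, S., Xu, J.: Minimax-optimal inference from partial rankings. In: NeurIPS. (2014)
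3. Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., Wainwright, M.: Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. Journal of Machine Learning Research. (2016)
4. Zhu, B., Jordan, M., Jiao, J.: Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. In: ICML. (2023)
5. Chen, X., Bennett, P., Collins-Thompson, K., Horvitz, E.: Pairwise ranking aggregation in a crowdsourced setting. In: WSDM. (2013)
6. Raginsky, M.: Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. IEEE Transactions on Information Theory. (2016)
7. Acharya, J., Canonne, C., Tyagi, H.: Inference under information constraints: Lower bounds from chi-square contraction. In: COLT. (2019)
8. Acharya, J., Canonne, C., Sun, Z., Tyagi, H.: Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562. (2020)
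9. Barnes, L., Özgür, A.: Fisher information and mutual information constraints. arXiv:2102.05802. (2021)
10. Pisier, G.: Arithmetic characterizations of Sidon sets. Bulletin of the American Mathematical Society. (1983)
11. Bourgain, J.: Sidon sets and Riesz products. Annales de l'Institut Fourier. (1985)
12. Chang, M.-C.: A polynomial bound in Freiman's theorem. Duke Mathematical Journal. (2002)
13. Bedert, B.: On unique sums in Abelian groups. arXiv:2303.15134. (2023)
14. Impagliazzo, R., Moore, C., Russell, A.: An entropic proof of Chang's inequality. arXiv:1205.0263. (2012)
15. Natarajan, N., Dhillon, I., Ravikumar, P., Tewari, A.: Learning with noisy labels. In: NeurIPS. (2013)
16. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization. (2009)
17. Gill, R., Levit, B.: Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. Bernoulli. (1995)
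18. Sion, M.: On general minimax theorems. Pacific Journal of Mathematics. (1958)
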